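# HOW MANY MEASUREMENTS DO PROJECTION ALGORITHMS NEED FOR THE SPARSE SPLIT FEASIBILITY PROBLEM WITH OUTLIERS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A standard application of the non-convex split feasibility problem is to recover an $s$-sparse vector in $R^n$ from $m$ linear measurements with $r$ outliers. We ask when the known projection algorithms do this for all data and all starting points. For Gaussian matrices with $s\log(n/s)+r=o(m)$ and $m=o(n)$, we prove that spurious fixed points disappear at the sharp stepsize threshold
$$2\sqrt{s\log(n/s)/m}+c\,(r/m)\log(m/r).$$
Here $c=3\sqrt3/2$ for the CQ iteration, and $c$ is an explicit larger constant for its two-block variant. In this regime, the algorithms with Armijo-like search therefore need on the order of $\sqrt{ns\log(n/s)}+n^{1/3}(r\log(n/r))^{2/3}$ measurements. For $r=0$ and $n\ge8m$, we also show that they need at least $\sqrt n/8$ measurements whatever the matrix.

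**Key words:** *non-convex split feasibility problem, Armijo-like search, outlier detection, hard thresholding, phase transition*

**Mathematics Subject Classification:** *90C26, 94A12, 60B20*

## 1 Introduction

Given closed sets $C\subseteq R^n$, $Q\subseteq R^m$ and an $m\times n$ matrix $A$, the split feasibility problem of Censor and Elfving [8] asks for a point
$$x\in C\quad\text{with}\quad Ax\in Q.\tag{1.1}$$
For convex sets it is solved by Byrne's CQ algorithm [6], whose stepsize is of order $1/\|A\|^2$. Qu and Xiu [16] used an Armijo-like search to avoid computing $\|A\|$. Non-convex sets were treated by Chen, Pong, Tan and Zeng [9] and by Gibali, Sabach and Voldman [13]. Yang, Qu and Qiu [17] then proposed two non-convex algorithms with Armijo-like search. For semialgebraic sets and bounded iterates, they proved convergence to critical points.

The first application in [17], also studied in [9], is outlier detection. One observes $b=Ax^*+e^*$ with $\|x^*\|_0\le s$ and $\|e^*\|_0\le r$, and takes
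$$C=\{x:\|x\|_0\le s\},\qquad Q=\{y:\|b-y\|_0\le r\}.\tag{1.2}$$
This problem has a great many critical points, so convergence does not settle whether $x^*$ is found. We ask how large $m$ must be for these algorithms to find it.

For convex constraints a short step costs only time; see [15] for Gaussian matrices. For (1.2) it costs measurements. Let $A$ be Gaussian, with $s\log(n/s)+r=o(m)$ and $m=o(n)$. We prove that recovery for all data and all starting points has the sharp stepsize threshold
$$\theta=2\sqrt{\frac{s\log(n/s)}{m}}+c(\beta)\,\frac rm\log\frac mr.\tag{1.3}$$
Here $\beta$ is the stepsize of the variable in $Q$, and
$$c(1)=\frac{3\sqrt3}{2},\qquad c(\beta)=\frac{1+\sqrt{1+4\beta^2}}{\beta}\quad\Big(0<\beta\le\frac12\Big).\tag{1.4}$$
The Armijo-like search permits only steps of order $\sqrt{m/n}$, and the fixed stepsize is of order $m/n$. This leads to the following orders for the required number of measurements.

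| Stepsize rule | Order $m_0$ |
|---|---|
| Armijo-like search [17] | $\sqrt{ns\log(n/s)}+n^{1/3}\big(r\log(n/r)\big)^{2/3}$ |
| Fixed stepsize [9, 13] | $n^{2/3}\big(s\log(n/s)\big)^{1/3}+\sqrt{nr\log(n/r)}$ |

These are worst-case results, in which the data may depend on $A$. We also show that, for $\log n=o(m)$ and $m=o(\sqrt n)$, the Armijo-like algorithms started at the origin fail on a fixed 2-sparse signal with probability at least $1/2-o(1)$.

A better matrix cannot remove the factor $\sqrt n$. For $r=0$ and $n\ge 8m$, we prove that the Armijo-like algorithms need $m\ge\sqrt n/8$ for every matrix. For matrices with bounded restricted condition number, they need $m$ of order at least $\sqrt{ns/\log n}$.

When $r=0$, the algorithms are forms of iterative hard thresholding [4, 5], whose fixed points are the $L$-stationary points of Beck and Eldar [1]. The closest earlier work is that of Cartis and Thompson [7]. They derived a stepsize-dependent necessary condition for a spurious fixed point. From it they obtained one-sided bounds on the recovery region, for Gaussian matrices of proportional dimensions and a signal independent of the matrix. We use their comparison of wrong and missed coordinates. Bhatia, Jain and Kar [3] gave sufficient conditions for hard thresholding to remove outliers. To our knowledge, the two-sided threshold (1.3), the constants (1.4) and the lower bounds for general matrices are new.

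Section 2 describes the fixed points and collects estimates for Gaussian matrices. Section 3 proves the threshold, and Section 4 treats general matrices.

## 2 The Problem and Some Preliminaries

We write $\Sigma_s$ for the set of vectors with at most $s$ nonzero entries. For an index set $T$, its indicator vector is $1_T$, the vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere, and $A_T$ is the corresponding column submatrix. Logarithms are natural. Throughout, $C$ and $Q$ are given by (1.2), and
$$f(x,y)=\tfrac12\|Ax-y\|^2.$$

**Definition 2.1.** Let $\alpha,\beta>0$. A point $(x,y)$ is *$(\alpha,\beta)$-stationary* if
$$x\in P_C\big(x+\alpha A^T(y-Ax)\big),\qquad y\in P_Q\big(y+\beta(Ax-y)\big).$$

To a point $(x,y)\in C\times Q$ we attach the vectors
$$e=b-y,\quad z=x^*-x,\quad w=e^*-e,\quad v=y-Ax=Az+w,\quad u=A^Tv.$$
Projection onto $\Sigma_s$ keeps $s$ entries of largest modulus. Hence $(x,y)$ is $(\alpha,\beta)$-stationary if and only if there are sets $T\supseteq\operatorname{supp}x$ and $\Omega\supseteq\operatorname{supp}e$, with $|T|=s$ and $|\Omega|=r$, such that
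$$u_T=0,\qquad |x_i|\ge\alpha\|u\|_\infty\quad(i\in T),\tag{2.1}$$
$$v_\Omega=0,\qquad |e_i|\ge\beta\|v\|_\infty\quad(i\in\Omega).\tag{2.2}$$
We call the point *strict* if all these inequalities are strict.

**Remark 2.2.** We only need $\beta\in(0,\frac12]\cup\{1\}$, and we assume this from now on. The constant in (1.4) satisfies
$$\frac{c(\beta)}2=\max\Big\{\frac{\xi t}{\beta}+\xi\sqrt{1-\xi^2}+t\sqrt{1-t^2}\ :\ 0\le\xi\le1,\ \beta\le t\le1\Big\}.\tag{2.3}$$
For $\beta=1$ the maximizer is $(\xi_0,t_0)=(\sqrt3/2,1)$. For $\beta\le\frac12$ the expression is at most $\phi(\xi)+\phi(t)$, with equality when $\xi=t$, where $\phi(t)=t^2/(2\beta)+t\sqrt{1-t^2}$. Substituting $t=\sin\omega$ shows that $\phi$ has maximum $(1+\sqrt{1+4\beta^2})/(4\beta)$, attained at some $t_0>1/\sqrt2$. In this case we put $\xi_0=t_0$.

Until Section 4, the entries of $A$ are independent $N(0,1/m)$ variables, $1\le s\le m$, $r\ge0$, and $n\to\infty$ with
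$$m=o(n),\qquad s\log(n/s)+r=o(m).\tag{2.4}$$
"With high probability" means with probability tending to one. Bounds written with $o(\cdot)$ or $O(\cdot)$ are deterministic and uniform over the vectors and sets concerned. Put
$$L=\log\frac ns,\qquad a=\sqrt{\frac{sL}m},\qquad \rho=\frac rm\log\frac mr,\qquad \tau=\sqrt{\frac2m\log\frac mr},$$
with $\rho=\tau=0$ if $r=0$. Then $L\to\infty$, $r\tau^2=2\rho$, and $\theta=2a+c(\beta)\rho\to0$.

By passing to subsequences, we may assume in all proofs that one of two cases holds.

- **Case 1:** $\rho=o(a)$.
- **Case 2:** $a=O(\rho)$. Then $a^2=o(\rho)$ and $sL=O(m\rho^2)=o(r)$.

A *sparse pair* is an orthonormal pair $(p,q)$ with $|\operatorname{supp}p\cup\operatorname{supp}q|\le4s$.

**Lemma 2.3.** *Let $s'=s'(n)$ be an integer in $[s/2,s]$. Each of the following holds with high probability.*

(G1) *$\|Az\|=(1+o(1))\|z\|$ for all $z\in\Sigma_{4s}$, and $\|A^Tv\|=(1+o(1))\sqrt{n/m}\,\|v\|$ for all $v\in R^m$.*

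(G2) *All unit vectors $p\in\Sigma_s$ and $q\in\Sigma_{s'}$ with disjoint supports satisfy $|\langle Ap,Aq\rangle|\le(1+o(1))\sqrt{2+2s'/s}\;a$.*

(G3) *For all sparse pairs $(p,q)$ and all $I$ with $|I|\le2r$,*
$$\|(Ap)_I\|^2+\|(Aq)_I\|^2\le|I|\tau^2+o(\rho)+O(a^2).$$

(G4) *In Case 2, fix $(\xi,\zeta)$ in the closed unit disc. For every sparse pair $(p,q)$, at least $3r$ indices $i$ satisfy $((Ap)_i,(Aq)_i)=\tau(\xi+o(1),\zeta+o(1))$.*

(G5) *There are disjoint sets $T,D$ of sizes $s,s'$ such that $p=1_T/\sqrt s$ and $h=1_D/\sqrt{s'}$ satisfy $\langle Ap,Ah\rangle\ge(2-o(1))(s'/s)^{1/4}a$.*

*Proof.* (G1) consists of the standard restricted isometry and singular value estimates for Gaussian matrices [10, Chapter 9]. For (G2)–(G4) we use $\epsilon$-nets with $\epsilon$ fixed, and then let $\epsilon\to0$ slowly. On a given support the nets have $e^{O_\epsilon(s)}=e^{o(sL)}$ elements.

(G2) For fixed $p,q$, the variable $m\langle Ap,Aq\rangle$ is a sum of $m$ independent products of two independent standard normal variables. Thus, for $t=o(1)$,
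$$\Pr(\langle Ap,Aq\rangle\ge t)\le e^{-mt^2}(1-t^2)^{-m/2}=e^{-(1-o(1))mt^2/2}.$$
Take a union bound over the at most $e^{(1+o(1))(s+s')L}$ choices of supports and net points. Passing from the nets to the spheres costs a factor $(1-2\epsilon)^{-1}$.

(G3) Assume $r\ge1$. For fixed $p,q,I$ with $|I|=j$, the left side multiplied by $m$ is a $\chi^2_{2j}$ variable. It exceeds $t$ with probability at most $\epsilon^{-j}e^{-(1-\epsilon)t/2}$. Also $\log\binom mj\le j\log(m/r)+r$. Choose a net of sparse pairs on each support of size $4s$, with $e^{O(sL)}$ elements in total. On this net, a union bound gives the estimate $(1-\epsilon)^{-1}j\tau^2+o(\rho)+O(a^2)$.

Let $\eta^2$ be the supremum of the left side of (G3). Replacing a pair by a nearby net pair changes the square root of that side by at most $2\epsilon\eta$. This gives first $\eta^2=O(\rho+a^2)$, and then (G3).

(G4) Fix a sparse pair. By the formula for the Gaussian density, each point $((Ap)_i,(Aq)_i)$ lies within $\epsilon\tau$ of $\tau(\xi,\zeta)$ with probability at least $(r/m)^{1-\epsilon/4}$, for large $n$. The expected number of such indices, divided by $r$, tends to infinity. By Chernoff's bound there are at least $4r$ of them, except with probability $e^{-r}$. Since $sL=o(r)$, this holds on the whole net with high probability. By (G3), passing from a net pair to a nearby pair moves fewer than $r$ of the points by more than $2\epsilon\tau$.

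(G5) We adapt the second moment calculation for large-average submatrices [2, 12], and combine it with concentration as in Frieze [11]. Take $s+s'$ disjoint blocks of $B=\lfloor n/(2s)\rfloor$ columns. Let $T$ contain one index from each of the first $s$ blocks, and let $D$ contain one from each of the others. Condition on the columns of the latter blocks, assuming that they satisfy the first part of (G1).

The variables $X_{T,D}=\sqrt m\langle Ap,Ah\rangle/\|Ah\|$ are then jointly Gaussian and standard. If $|T\cap T'|=\xi s$ and $|D\cap D'|=\zeta s'$, the covariance of $X_{T,D}$ and $X_{T',D'}$ is $\xi\zeta+o(1)$. The fraction of pairs with these overlaps is at most $4^sB^{-s\xi-s'\zeta}$.

Put $t^2=4\sqrt{ss'}\log B$. One variable exceeds $t$ with probability $e^{-t^2/2-o(t^2)}$. Two variables with the above overlaps both exceed $t$ with probability at most $e^{-t^2/(1+\xi\zeta)+o(t^2)}$. Moreover,
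$$(s\xi+s'\zeta)\log B\ge\frac{t^2}2\sqrt{\xi\zeta}\ge\frac{t^2\xi\zeta}{1+\xi\zeta}.$$
So the number $Z$ of variables exceeding $t$ satisfies $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(t^2)}$.

The maximum of standard Gaussian variables deviates from its mean by more than $\lambda$ with probability at most $2e^{-\lambda^2/2}$. Its mean is therefore at least $t-o(t)$. Since $t\to\infty$, the maximum is at least $t-o(t)$ with high probability. □

Two consequences will be used repeatedly. With $\eta^2=O(\rho+a^2)=o(1)$, for all $z\in\Sigma_{4s}$, $w\in\Sigma_{2r}$ and $|I|\le2r$,
$$\|(Az)_I\|\le\eta\|z\|,\qquad\|Az+w\|^2=(1+o(1))(\|z\|^2+\|w\|^2).\tag{2.5}$$

## 3 The Projection Algorithms and Their Recovery Threshold

Fix $l\in(0,1)$, $\mu\in(0,\frac12)$ and $\nu\in(0,1)$. The first two algorithms are those of [17], and the third is the CQ algorithm of [9, 13].

**Algorithm 3.1.** Starting from $x^0\in C$, compute
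$$y^{k+1}\in P_Q(Ax^k),\qquad x^{k+1}\in P_C\big(x^k+\alpha_kA^T(y^{k+1}-Ax^k)\big).$$
Here $\alpha_k$ is the first of $1,l,l^2,\dots$ whose trial step $d=x^{k+1}-x^k$ satisfies
$$\alpha_k\|A^TAd\|\le\mu\|d\|.\tag{3.1}$$

**Algorithm 3.2.** Starting from $(x^0,y^0)\in C\times Q$, compute
$$x^{k+1}\in P_C\big(x^k+\alpha_kA^T(y^k-Ax^k)\big),\qquad y^{k+1}\in P_Q\big(y^k+\beta(Ax^{k+1}-y^k)\big).$$
Here $\alpha_k$ is chosen as above, and $\beta$ is the largest power of $l$ not exceeding $\mu$.

**Algorithm 3.3.** Use the iteration of Algorithm 3.1 with $\alpha_k=\nu/\|A\|^2$.

In [17] the $y$-step of Algorithm 3.2 also has a search. It accepts a stepsize above $\mu$ only if $y$ does not move, and then $y$ is a projection for the stepsize $\beta$ as well. Our description therefore includes all its runs. We omit the stopping rule $Ax=y$, since such points are fixed. For Algorithms 3.1 and 3.3 we set $\beta=1$.

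We say that an algorithm *recovers uniformly* if $(x^k,y^k)\to(x^*,Ax^*)$ for all $x^*\in\Sigma_s$ and $e^*\in\Sigma_r$, all starting points and all choices of projections.

We first bound the effect of undetected outliers. Call $(z,w)$ *admissible* if $v=Az+w$ vanishes on a set $\Omega$ of $r$ indices and, with $P=\operatorname{supp}w\setminus\Omega$, there is $N\subseteq\Omega$ such that
$$|N|=|P|,\qquad|(Az)_i|\ge\beta\|v\|_\infty\quad(i\in N).\tag{3.2}$$
Every stationary point gives an admissible pair. Indeed, $P=\operatorname{supp}e^*\setminus\Omega$ is no larger than $\Omega\setminus\operatorname{supp}e^*$. On the latter set $e_i=(Az)_i$, so (2.2) applies.

The next two lemmas hold on the events of Lemma 2.3.

**Lemma 3.1.** *Let $(z,w)$ be admissible, with $z\in\Sigma_{3s}$. Then $w\in\Sigma_{2r}$ and $\|w\|\le(1+1/\beta)\eta\|z\|$. If also $\|z\|=1$, and $p\in\Sigma_s$ is a unit vector with $\langle p,z\rangle=o(1)$, then*
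$$\langle Ap,w\rangle\le c(\beta)\rho+o(\theta).$$

*Proof.* We have $w=v_P-(Az)_{\Omega\cup P}$ and $\|v_P\|\le\|(Az)_N\|/\beta$, so (2.5) gives the first assertion. For $\|z\|=1$ it follows that
$$|\langle Aq,w\rangle|=O(\eta^2)\|q\|\qquad(q\in\Sigma_{4s}).\tag{3.3}$$
This settles Case 1, where $\eta^2=o(a)$.

In Case 2, replace $p$ by its normalized component orthogonal to $z$. By (3.3) this costs $o(\rho)$, and $(p,z)$ becomes a sparse pair. Write $((Ap)_i,(Az)_i)=\tau(\xi_i,\zeta_i)$. Since $v=Az$ outside at most $2r$ indices, (G4) gives $\|v\|_\infty\ge(1-o(1))\tau$. Thus $|\zeta_i|\ge\beta-o(1)$ on $N$.

Choose a bijection $i\mapsto i'$ from $P$ to $N$. By (3.2),
$$\frac{\langle Ap,w\rangle}{\tau^2}\le\sum_{i\in P}\Big(\frac{|\xi_i\zeta_{i'}|}\beta+|\xi_i\zeta_i|+|\xi_{i'}\zeta_{i'}|\Big)+\sum_{i\in\Omega\setminus N}|\xi_i\zeta_i|.$$
There are $r$ summands in total. Fix a small $\epsilon>0$. By (G3), only $o(r)$ indices in $\Omega\cup P$ have $\xi_i^2+\zeta_i^2>1+\epsilon$. By (G3) again, the summands involving these indices contribute $o(r)$.

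By (2.3) and compactness, each remaining summand of the first sum is at most $c(\beta)/2+\epsilon'$, where $\epsilon'\to0$ as $\epsilon\to0$. Each remaining summand of the second sum is at most $(1+\epsilon)/2\le c(\beta)/2$. Since $r\tau^2=2\rho$, the result follows. □

**Lemma 3.2.** *Let $(z,w)$ be admissible, with $\|z\|=1$, and put $u=A^T(Az+w)$. Suppose that $z$ is supported on a disjoint union $E\cup D\cup J$, where $|E|,|J|\le s$, $|D|\le s'$, $u_E=0$ and $\|z_J\|=o(1)$. Then*
$$\|z_E\|\le(1+o(1))\theta',\qquad\text{where }\theta'=\sqrt{2+2s'/s}\;a+c(\beta)\rho.$$

*Proof.* Assume $z_E\ne0$ and put $p=-z_E/\|z_E\|$. Then $\langle Ap,Az+w\rangle=0$. By (G1) and (3.3), this implies $\langle p,z\rangle=o(1)$. The same identity gives
$$\|Ap\|^2\|z_E\|=\langle Ap,Az_D\rangle+\langle Ap,Az_J\rangle+\langle Ap,w\rangle.$$
Now apply (G1), (G2) and Lemma 3.1. □

We can now locate the threshold.

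**Theorem 3.3.** *Let $A$ be Gaussian and assume (2.4). Fix $\beta\in(0,\frac12]\cup\{1\}$ and $\varepsilon\in(0,1)$. With high probability, the following assertions hold.*

(i) *For all $x^*\in\Sigma_s$, $e^*\in\Sigma_r$ and $\alpha\ge(1+\varepsilon)\theta$, the only $(\alpha,\beta)$-stationary point is $(x^*,Ax^*)$.*

(ii) *For some nonzero $x^*\in\Sigma_s$ and some $e^*\in\Sigma_r$, there is a strict $((1-\varepsilon)\theta,\beta)$-stationary point $(x,y)$ with $\|x\|=o(\|x^*\|)$.*

*Proof.* (i) Consider a stationary point. If $z=0$, then $w=0$ by Lemma 3.1. Otherwise, scale the data so that $\|z\|=1$. Choose $S\supseteq\operatorname{supp}x^*$ with $|S|=s$, and let $E=T\setminus S$. Since $u_T=0$,
$$\|u_{S\setminus T}\|\ge\langle z,u\rangle=\|Az\|^2+\langle Az,w\rangle=1+o(1).$$
We have $z_E=-x_E$ and $|E|=|S\setminus T|$. Hence (2.1) gives $\|z_E\|\ge(1-o(1))\alpha$. Lemma 3.2, with $D=S$, $J=\emptyset$ and $s'=s$, gives $\|z_E\|\le(1+o(1))\theta$. This is a contradiction.

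(ii) We construct a pair $(z,w)$ that nearly attains the bound of Lemma 3.2. Near equality will force most of the wrong coordinates to be large. Put
$$\gamma=\varepsilon^2/36,\qquad s'=s-2\lfloor\gamma s\rfloor,$$
and take $T,D,p,h$ from (G5). We have $\theta'\ge(1-\gamma)\theta$. Since $2\sqrt t/(1+t)\ge1-(1-t)^2$ on $[0,1]$, we also have
$$\langle Ap,Ah\rangle\ge(1-4\gamma^2-o(1))\sqrt{2+2s'/s}\;a.\tag{3.4}$$

*Step 1: choice of rows.* In Case 1, let $P=N_0=\emptyset$ and $\chi=0$.

In Case 2, put $r_0=\lfloor(1-\gamma^2)r\rfloor$. By (G4), choose a set $P$ of $r_0$ indices on which
$$((Ap)_i,(Ah)_i)=\tau\big(\xi_0,-\sqrt{1-\xi_0^2}\big)+o(\tau).$$
If $\beta=1$, let $N_0=\emptyset$. If $\beta\le\frac12$, choose a set $N_0$ of $r_0$ further indices on which
$$((Ap)_i,(Ah)_i)=\tau\big(\sqrt{1-t_0^2},-t_0\big)+o(\tau).$$
Put $\chi=(1-\gamma^2)(t_0\tau/\beta)1_P$. Then $\|\chi\|^2=O(\rho)=o(1)$.

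*Step 2: an auxiliary minimization.* Minimize
$$F=\tfrac12\|Az+w\|^2-\langle h,z\rangle-\langle\chi,w\rangle+\frac{|J|}{8s'}$$
over all $J,\Omega,z,w$ such that

- $J$ is disjoint from $T\cup D$, $|J|\le s$, and $\operatorname{supp}z\subseteq T\cup D\cup J$;
- $\Omega\supseteq N_0$ is disjoint from $P$, $|\Omega|=r$, and $\operatorname{supp}w\subseteq\Omega\cup P$.

By (2.5), a minimizer exists and has bounded norm. The choice $z=h$, $w=0$, $J=\emptyset$ gives $F=-\frac12+o(1)$. At a minimizer, (2.5) gives
$$F\ge-\tfrac12+\tfrac12\|z-h\|^2+\frac{|J|}{8s'}-o(1).$$
Therefore $\|z-h\|=o(1)$ and $|J|=o(s)$. In particular, $|J|\le\lfloor\gamma s\rfloor<s$.

Put $v=Az+w$ and $u=A^Tv$. Optimality in $z$ and $w$ yields
$$u_{T\cup J}=0,\qquad u_D=h,\qquad v_\Omega=0,\qquad v_P=\chi.\tag{3.5}$$
Adding a new index $j$ to $J$ allows the quadratic part of $F$ to decrease by $u_j^2/(2\|A1_j\|^2)$. This cannot exceed $1/(8s')$. Hence
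$$\|u\|_\infty=1/\sqrt{s'}.\tag{3.6}$$

*Step 3: the outlier conditions.* We claim that (3.2) holds with strict inequalities for some $N\subseteq\Omega$, and that
$$\langle Ap,w\rangle\ge(1-2\gamma^2)c(\beta)\rho-o(\theta).\tag{3.7}$$
In Case 1, take $N=\emptyset$ and use (3.3).

In Case 2, put $\Omega_1=\Omega\setminus N_0$ and $\lambda=\max_{i\notin\Omega\cup P}|(Az)_i|$. Optimality in $\Omega$ gives $|(Az)_i|\ge\lambda$ on $\Omega_1$. By (G4), $\lambda\ge(1-o(1))\tau$. Since $|\Omega_1|\ge\gamma^2r$, (G3) gives $\lambda\le(1+o(1))\tau$.

If $\beta\le\frac12$, then $\beta\|v\|_\infty=(1-\gamma^2)t_0\tau$. The numbers $|(Az)_i|$ exceed this value on $\Omega_1$. They also exceed it on all but $o(r)$ indices of $N_0$, because $\|(A(z-h))_{N_0}\|^2=o(r\tau^2)$. So at least $r-o(r)\ge r_0$ indices qualify for $N$.

If $\beta=1$, then $\|v\|_\infty=\lambda$ and $\Omega=\Omega_1$, so we only have to exclude ties. Suppose that $|(Az)_i|=|(Az)_j|=\lambda$ with $i\in\Omega$ and $j\notin\Omega\cup P$. Exchanging $i$ and $j$ gives another minimizer with the same $z$. Subtracting the two versions of (3.5) shows that rows $i$ and $j$ of $A_{T\cup D}$ are proportional. Almost surely no $2\times2$ minor of $A$ vanishes, so this does not occur.

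To prove (3.7), use $w=\chi-(Az)_{\Omega\cup P}$ and (2.5) to write
$$\langle Ap,w\rangle=\langle Ap,\chi\rangle-\sum_{i\in\Omega\cup P}(Ap)_i(Ah)_i+o(\rho).$$
We have $\|(Ah)_{\Omega_1}\|^2\ge|\Omega_1|\tau^2-o(\rho)$. By (G3), $\|(Ap)_{\Omega_1}\|^2=o(\rho)$, so $\Omega_1$ contributes $o(\rho)$. The other terms add up to
$$r_0\tau^2\Big((1-\gamma^2)\frac{\xi_0t_0}\beta+\xi_0\sqrt{1-\xi_0^2}+t_0\sqrt{1-t_0^2}+o(1)\Big).$$
This includes $\beta=1$, where $t_0=1$. Now (3.7) follows from (2.3).

*Step 4: the wrong coordinates.* After normalization, Lemma 3.2 with $E=T$ gives $\|z_T\|\le(1+o(1))\theta'$. Expanding $\langle Ap,v\rangle=0$ and using (G1), (G2), (3.4) and (3.7), we get
$$-\langle p,z_T\rangle=\langle Ap,Ah\rangle+\langle Ap,w\rangle+o(\theta)\ge(1-4\gamma^2-o(1))\theta'.$$
Consequently $\|z_T+\theta'p\|^2\le9\gamma^2\theta'^2$ for large $n$. So at most $36\gamma^2s/\varepsilon^2=\gamma s$ indices of $T$ satisfy $|z_i|\le(1-\varepsilon/2)\theta'/\sqrt s$. By (3.6), the others satisfy
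$$|z_i|>(1-\varepsilon/2)(1-\gamma)(1-2\gamma)\theta\|u\|_\infty>(1-\varepsilon)\theta\|u\|_\infty.$$
There are at least $s-\lfloor\gamma s\rfloor\ge|D\cup J|$ of them. Choose a set $E$ of exactly $|D\cup J|$ such indices, and define
$$x=-z_E+\theta\|u\|_\infty1_{T\setminus E},\qquad e=-w_N+2\|v\|_\infty1_{\Omega\setminus N},$$
$$x^*=x+z,\qquad e^*=e+w,\qquad b=Ax^*+e^*,\qquad y=b-e.$$
The vector $x^*$ is supported on $(T\setminus E)\cup D\cup J$, and $e^*$ is supported on $(\Omega\setminus N)\cup P$. Thus $x^*\in\Sigma_s$ and $e^*\in\Sigma_r$. Moreover, $y-Ax=v$, and (2.1)–(2.2) hold strictly with $\alpha=(1-\varepsilon)\theta$. Finally, $\|x\|=O(\theta)$ and $\|x^*\|=1+o(1)$. □

**Theorem 3.4.** *Let $A$ be Gaussian and assume (2.4). Fix $\varepsilon\in(0,1)$ and put $\bar\alpha=\mu\sqrt{m/n}$. Consider Algorithm 3.1 or 3.2, with $\theta$ computed from its value of $\beta$.*

(i) *If $[(1+\varepsilon)\theta,(1-\varepsilon)\bar\alpha]$ contains a power of $l$ for all large $n$, then with high probability the algorithm recovers uniformly.*

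(ii) *If $[(1-\varepsilon)\theta,(1+\varepsilon)\bar\alpha]$ contains no power of $l$ for all large $n$, in particular if it is empty, then with high probability uniform recovery fails. More precisely, for some data there is a point $(\hat x,\hat y)$ with $\|\hat x\|=o(\|x^*\|)$ that attracts every run starting close enough to it.*

*For Algorithm 3.3, conclusion* (i) *holds if $\nu m/n\ge(1+\varepsilon)\theta$, and conclusion* (ii) *holds if $\nu m/n\le(1-\varepsilon)\theta$.*

*Proof.* Every trial step $d$ belongs to $\Sigma_{2s}$. By (G1),
$$\|A^TAd\|=(1+o(1))\sqrt{n/m}\,\|d\|.\tag{3.8}$$
The definition of the projection gives
$$\|d\|^2\le2\alpha_k\langle u,d\rangle.\tag{3.9}$$
By (3.1), an accepted step satisfies $\alpha_k\|Ad\|^2\le\mu\|d\|^2$. It therefore changes $f$ by
$$-\langle u,d\rangle+\tfrac12\|Ad\|^2\le-\tfrac{1-\mu}2\|d\|^2.$$
Likewise, a $y$-step decreases $f$ by at least $\frac{1-\beta}{2\beta}\|y^{k+1}-y^k\|^2$. By (2.5), $f$ is coercive on $C\times Q$. Hence every run is bounded and $x^{k+1}-x^k\to0$. For Algorithm 3.2, also $y^{k+1}-y^k\to0$.

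Projections have closed graphs. So every cluster point of $(x^k,y^{k+1})$ is $(\alpha,\beta)$-stationary for some cluster value $\alpha$ of $\alpha_k$. This value is positive by (3.8).

(i) By (3.8), the given power of $l$ always passes the test (3.1). Thus $\alpha_k\ge(1+\varepsilon)\theta$, and Theorem 3.3(i) identifies every cluster point.

(ii) By (3.8), a step that moves $x$ has $\alpha_k\le(1+\varepsilon)\bar\alpha$, and hence $\alpha_k<(1-\varepsilon)\theta$. Take $(\hat x,\hat y)$ from Theorem 3.3(ii). Near this point, $C\times Q$ coincides with the affine space
$$\mathcal M=\{(x,y):\operatorname{supp}x\subseteq T,\ \operatorname{supp}(b-y)\subseteq\Omega\}.$$
By strictness, accepted steps from nearby points of $\mathcal M$ stay in $\mathcal M$. On $\mathcal M$ the function $f$ is strongly convex, with minimizer $(\hat x,\hat y)$. A small sublevel set of $f|_{\mathcal M}$ is therefore invariant, and $(\hat x,\hat y)$ is its only stationary point. This proves (ii). For Algorithm 3.1, which does not use $y^0$, we take $y^0=\hat y$.

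For Algorithm 3.3, we have $\alpha_k=(1+o(1))\nu m/n$, and (3.1) holds with $\nu$ in place of $\mu$. The same proof applies, using Theorem 3.3 with $\varepsilon/2$. □

**Corollary 3.5.** *Let $A$ be Gaussian, assume (2.4), and let $m_0$ be the relevant entry of the table in Section 1. There is $K=K(l,\mu,\nu)$ such that, with high probability, the algorithm recovers uniformly if $m\ge Km_0$ and does not if $m\le m_0/K$.*

*Proof.* By Theorem 3.4 with $\varepsilon=\frac14$, Algorithms 3.1 and 3.2 succeed if $l\bar\alpha\ge2\theta$ and fail if $2\bar\alpha\le\theta$. It remains to compare $\sqrt{m/n}$ with $a$ and with $\rho$. The first comparison gives $m\asymp\sqrt{nsL}$. With $t=m/r$, the second reads $t^{3/2}/\log t\asymp\sqrt{n/r}$, which gives $t\asymp(n/r)^{1/3}\log^{2/3}(n/r)$. For Algorithm 3.3, compare $m/n$ with $a$ and $\rho$ instead. □

**Remark 3.6.** (1) Algorithm 3.2 was introduced in [17] to secure the convergence of $y^k$. It has $\beta<\frac12$, so its outlier constant exceeds $2+2\sqrt2$. This is more than $1.85$ times the constant of Algorithm 3.1.

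(2) Replace (3.1) by $\alpha_k\|Ad\|^2\le\mu\|d\|^2$, a test of the kind used in [5]. The descent estimate is unchanged, and (G1) gives $\alpha_k\ge(1-o(1))l\mu$. Since $\theta\to0$, both algorithms then recover uniformly, with high probability, throughout the regime (2.4). The polynomial cost thus comes from the form of the test (3.1).

The next result shows that failure does not require an adversarial signal or starting point. Note that Algorithms 3.1 and 3.2 coincide when $r=0$.

**Proposition 3.7.** *Let $A$ be Gaussian, $s=2$, $r=0$, $\log n=o(m)$ and $m=o(\sqrt n)$. There are deterministic numbers $M=M(n)$ such that, for $x^*=(M,1,0,\dots,0)$ and $x^0=0$, Algorithm 3.1 has $x_2^k=0$ for all $k$ with probability at least $\frac12-o(1)$.*

*Proof.* Put $G=A^TA$ and $\sigma=2\bar\alpha=o(m^{-1/2})$. With high probability, $G-I$ has uniformly small entries, and every step that moves $x$ has stepsize in $[l\sigma/4,\sigma]$. Let $i\ge3$ maximize $|G_{1i}|$. After changing the sign of column $i$, we have $g=G_{1i}>0$. By symmetry, with high probability $|G_{1j}|<g$ for all $j\notin T=\{1,i\}$.

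Let $\hat x$ be the least squares solution supported on $T$, and put $\xi=\hat x_i$. Given all columns but the second, $\xi$ is centered Gaussian with variance at least $1/(mG_{ii})$. Hence $\xi\ge10\sigma$ with probability at least $\frac12-o(1)$. We work on this event. We also have $\xi=o(1)$, $\hat x_1=M+o(1)$ and $\|A^T(b-A\hat x)\|_\infty\le2$.

We show that every iterate after $x^0$ satisfies
$$\operatorname{supp}x=T,\qquad x_1>0,\qquad x_i\ge5\sigma,\qquad\Delta:=\hat x_1-x_1\ge-\xi.$$
For a given $A$, this holds for $x^1$ whenever $M$ is large enough. Choose a deterministic $M\ge10$ for which it fails with probability $o(1)$.

Suppose that it holds for an iterate $x$. Descent and (G1) give $x_i\le2M$. For $\alpha\le\sigma$, the point $x'=x+\alpha A^T(b-Ax)$ satisfies
$$\hat x_1-x_1'=(1-\alpha G_{11})\Delta+\alpha g(x_i-\xi)\ge-\xi,$$
$$x_i'=(1-\alpha G_{ii})x_i+\alpha G_{ii}\xi+\alpha g\Delta\ge5\sigma.$$
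For $j\notin T$ we have $|x_j'|\le\alpha(g\Delta+x_i+3)$. Therefore
$$x_i'-|x_j'|\ge(1-3\alpha)x_i-3\alpha>0.$$
Also $x_1'\ge(1-o(1))\alpha M$, whereas $|x_j'|\le\alpha(2+o(M))$. The projection thus keeps the support $T$, which completes the induction. □

## 4 Lower Bounds for General Matrices

In this section $A$ is an arbitrary real matrix and $r=0$. We use the following result of Marcus, Spielman and Srivastava.

**Lemma 4.1** ([14, Corollary 1.5]). *Let finitely many vectors satisfy $\sum_i\varphi_i\varphi_i^T=I$ and $\|\varphi_i\|^2\le\delta$. For every positive integer $q$, their indices can be partitioned into $q$ sets $S$, each with $\|\sum_{i\in S}\varphi_i\varphi_i^T\|\le(q^{-1/2}+\sqrt\delta)^2$.*

**Theorem 4.2.** *Let $A$ be any $m\times n$ matrix with $n\ge8m$, and let $s\ge1$ and $r=0$. Suppose that for all $x^*,x^0\in\Sigma_s$ some run of Algorithm 3.1 from $x^0$ converges to $x^*$. Then*

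(i) $m\ge\dfrac{\sqrt n}{16\mu}$;

(ii) $m\ge\dfrac{c_0}{\kappa\mu}\sqrt{\dfrac{ns}{\log n}}$.

*Here $c_0>0$ is an absolute constant, and the restricted condition number $\kappa$ is the ratio of the largest to the smallest value of $\|Az\|$ over unit vectors $z\in\Sigma_{2s}$.*

*Proof.* Any second $s$-sparse solution of $Ax=b$ would be a fixed point. Hence $\ker A$ contains no nonzero vector of $\Sigma_{2s}$. In particular, $2s\le m$ and $\kappa<\infty$. Put $G=A^TA$.

*Step 1: choice of columns.* Let $\varphi_i$ be the projection of $1_i$ onto the range of $A^T$. On that space $\sum_i\varphi_i\varphi_i^T=I$, so at least $n/2$ indices have $\|\varphi_i\|^2\le2m/n$. Replace each other vector by $k$ copies of $\varphi_i/\sqrt k$, with $k$ large. Apply Lemma 4.1 with $q=\lfloor n/(8m)\rfloor\ge n/(16m)$. One part contains a set $U$ of $4m$ unsplit indices. Since $(4+\sqrt2)^2<30$,
$$\|g_U\|\le\sqrt{30m/n}\,\|g\|\qquad(g\in\operatorname{range}A^T).\tag{4.1}$$

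The orthogonal projector $\Pi$ of $R^U$ onto the row space of $A_U$ has trace at most $m$. So we can choose $T\subseteq U$ with $|T|=s$ and $\Pi_{ii}\le\frac12$ on $T$. Write $A_T^\dagger A_U=[I,\ X]$, where the columns of $X$ are indexed by $U\setminus T$. The $i$-th row $g$ of this matrix satisfies $1=\langle\Pi1_i,g\rangle\le\|g\|/\sqrt2$. Hence every row of $X$ has norm at least $1$.

For $h\in R^{U\setminus T}$, let $z(h)$ equal $h$ on $U\setminus T$, equal $-Xh$ on $T$, and vanish elsewhere. Then $Az(h)$ is the component of $Ah$ orthogonal to the columns of $A_T$. Therefore $(Gz(h))_T=0$, and $\|z(h)\|\le\kappa\|h\|$ for $h\in\Sigma_s$.

*Step 2: a necessary condition for recovery.* For an index set $K$, define
$$F_K=\{(Gd)_U:\operatorname{supp}d\subseteq K\}.$$
This subspace has dimension at most $|K|$. Let $h\ne0$ and $\xi>0$, and suppose that at least $\|h\|_0$ entries of $Xh$ have modulus at least $\xi$. We claim that some $K$ with $|K|\ge2$ satisfies
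$$\xi\sqrt{|K|}\le2\mu\sqrt{30m/n}\;\|P_{F_K}z(h)\|.\tag{4.2}$$

Let $E\subseteq T$ consist of $\|h\|_0$ such indices. Put $z=z(h)$, $x=-z_E+\xi1_{T\setminus E}$ and $x^*=x+z\in\Sigma_s$. Some run from $x$ must move. So there is a nonzero step $d$ from $x$ that passes (3.1) with some stepsize $\alpha$.

Since $u=Gz$ vanishes on $T$, this step removes entries of $x$ and inserts equally many entries that are at least as large in modulus. Thus $K=\operatorname{supp}d$ has $|K|\ge2$, and $\|d\|\ge\xi\sqrt{|K|}$. By (3.9), $\|d\|^2\le2\alpha\langle z,Gd\rangle$, so $Gd\ne0$. Now (3.1) gives
$$\|d\|\le2\mu\Big\langle z,\frac{Gd}{\|Gd\|}\Big\rangle.$$
As $z$ is supported on $U$, (4.1) yields (4.2).

*Step 3: proof of* (i). Some column of $X$ satisfies $\|X1_j\|^2\ge s/(4m-s)$. Take $h=1_j$ and $\xi=\|Xh\|_\infty$. Then
$$\frac{\xi^2}{\|z(h)\|^2}\ge\frac1s\cdot\frac{\|Xh\|^2}{1+\|Xh\|^2}\ge\frac1{4m}.$$
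By (4.2), $n\le240\mu^2m^2$, which implies (i).

*Step 4: proof of* (ii). Put $\omega=s/(1024(4m-s))$. If some $|X_{ij}|\ge\sqrt\omega$, apply (4.2) with $h=1_j$ and $\xi=\sqrt\omega$. Since $\|z(h)\|\le\kappa$, this gives (ii).

Otherwise, let $h$ have independent entries, equal to $\pm1$ with probability $\omega/2$ each and to $0$ with the remaining probability. Each $(Xh)_i$ has variance $V_i\ge\omega$ and fourth moment at most $3V_i^2+\omega V_i\le4V_i^2$. By the Paley–Zygmund inequality,
$$\Pr\big(|(Xh)_i|\ge\sqrt\omega/2\big)\ge\tfrac9{64}>\tfrac18.$$
Hence, with probability at least $1/16$, at least $s/16$ entries of $Xh$ are this large. By Markov's inequality, $\Pr(\|h\|_0>s/16)\le1/64$.

Condition on a support of $h$ of size at most $s$. For a fixed unit vector $g$, the variable $\langle g,z(h)\rangle$ is a sum of independent signs whose coefficient vector has norm at most $\kappa$. Choose a $\frac12$-net of at most $5^{|K|}$ points in the unit sphere of each $F_K$. Hoeffding's inequality then gives
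$$\|P_{F_K}z(h)\|\le2\kappa\sqrt{2|K|\log(500n)}\qquad\text{for all }K,$$
except with probability at most $\sum_{t\ge1}(5n)^t(500n)^{-t}=1/99$.

Since $1/16>1/64+1/99$, some $h$ has all three properties. Applying (4.2) with $\xi=\sqrt\omega/2$ gives
$$\frac{\sqrt\omega}2\le4\mu\kappa\sqrt{\frac{60m\log(500n)}n}.$$
As $\omega\ge s/(4096m)$, assertion (ii) follows. □

**Remark 4.3.** The proof uses only the test (3.1), so it covers every rule for proposing stepsizes and every scaling of $A$. By Corollary 3.5, Gaussian matrices attain the bound (ii) up to a factor $O(\log n)$ in the regime (2.4). We have not determined whether the dependence on $\kappa$ in (ii) can be removed.
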